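\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Intrinsic Response Variability in Gaussian Integrate-and-Fire
Networks: A Noise Threshold at $N^{-3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much response variability remains in a spiking network when
the noise that distinguishes trials is removed. The model has $N$ leaky
integrate-and-fire neurons with a refractory period, Gaussian weights
of variance proportional to $1/N$, and exponential synapses without
delay. It is driven by a white-noise stimulus, repeated up to an error
of relative amplitude $\eps$. For any fixed observation window we prove
that there is a threshold at $\eps=N^{-3/2}$, up to logarithmic
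factors. Below it, all spikes are reproduced with high probability.
Above it, the spike count variance per neuron stays bounded away from
zero as $N\to\infty$, however short the window and however small the
fixed coupling constant. A single extra input spike has the same
effect. When first $N\to\infty$ and then $\eps\to0$, we find the
variance exactly. It is given by the least solution of a
self-consistency equation whose greatest solution is perfect
reliability, and it does not die out in time.
\end{abstract}

\section{Introduction}

A cortical neuron gives different spike counts on repeated
presentations of one stimulus. Lerchner {\em et al} \cite{Lerchner}
asked how much of this variability is made by the cortical network
itself. They solved numerically a mean field theory of balanced
integrate-and-fire networks with self-consistent firing correlations,
and obtained Fano factors like those measured in visual cortex. In
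their calculation, however, every trial has a fresh realization of the
external noise. The result therefore mixes variability that the network
inherits with variability that it creates. To separate the two, one has
to repeat the input more and more exactly and see what is left.

There are good reasons to expect that something is left. Van Vreeswijk
and Sompolinsky \cite{vVS} found, in the mean field theory of binary
neurons, that the distance between two copies of a network grows at a
rate proportional to its square root. Keup {\em et al} \cite{Keup}
extended this replica calculation and derived a size-dependent
criterion for chaos in binary networks. They contrasted these with rate
networks, where frozen noise can suppress chaos \cite{Molgedey}. For
spiking neurons, London {\em et al} \cite{London} measured the effect
of one added spike {\em in vivo}, and Lajoie {\em et al} \cite{Lajoie}
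simulated responses to frozen white noise. Monteforte and Wolf
\cite{MW} found that trajectories of inhibitory pulse-coupled networks
with constant drive are stable only within narrow ``flux tubes''.
Puelma Touzel and Wolf \cite{PTW} calculated the tube radius in a
Poisson approximation. These results rest on experiment, simulation or
formal calculation. Rigorous mean field limits of the kind in
\cite{BAG,CT} hold at a fixed noise level, and say nothing about a
perturbation as small as one spike.

In this paper we follow such perturbations in the finite network. We
use Gaussian weights, exponential synapses without delay, a refractory
period and a white-noise stimulus. Theorem~\ref{th:main} determines, up
to logarithms, the smallest trial-to-trial noise that produces
macroscopic variability in a fixed time, and shows that one extra spike
is enough. Theorem~\ref{th:limit} computes the variability that remains
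in the infinite network as the noise is turned off.
Theorem~\ref{th:long} shows that this remainder persists at long times.
The idea that a threshold amplifies small differences in a
non-Lipschitz way is that of \cite{vVS}. Our main contribution is to
control the amplification from the scale of a few slightly delayed
spikes up to that of the whole population.

\section{Model and Methods}

There are two populations, of sizes $N_1+N_2=N$ with $N_a/N\to f_a>0$.
The unit of time is the membrane time constant. Below threshold, neuron
$i$ of population $a$ obeys
\begin{equation}
\d u_i=-u_i\,\d t+\d y_i,\quad
\d y_i=I_i\,\d t+\sigma_a\,\d B_i,\quad
I_i=\mu_a(t)+\sum_jJ_{ij}x_j(t),
\label{eq:model}
\end{equation}
with $y_i(0)=0$. When $u_i$ reaches 1 the neuron fires, and $u_i$ is
held at 0 for a time $\tau_r>0$. A neuron with spike times $t_j^\ell$
has the synaptic trace
\[
x_j(t)=\frac1{\tau_s}\sum_{t_j^\ell\le t}\e^{-(t-t_j^\ell)/\tau_s}.
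\]
The $B_i$ are standard Brownian motions, $\sigma_a>0$, and the mean
inputs $\mu_a$ are bounded and continuously differentiable. The initial
potentials have a common bounded density on $[0,1)$. A weight from
population $b$ to population $a$ is Gaussian with mean $m_{ab}/N_b$ and
variance $g_{ab}^2/N_b$. All these random quantities are independent.
The constants $m_{ab}$ and $g_{ab}$ do not depend on $N$ and are
arbitrary, except that $g_{11}>0$. The solution is constructed
pathwise, one spike at a time. By refractoriness, the traces are
uniformly bounded.

The choice $m_{ab}=\sqrt{K_b}J_{ab}$ and $g_{ab}\propto|J_{ab}|$ gives
the two moments of the weights that enter the theory of
\cite{Lerchner}, with $K_b$ a fixed parameter of any size. That paper
uses diluted weights, instantaneous synapses and no refractory period.

To define repeated trials, we write
\begin{equation}
B_i=\sqrt{1-\eps^2}\,B_i^0+\eps\tilde B_i,\qquad 0\le\eps\le1 .
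\label{eq:trials}
\end{equation}
The stimulus $B^0$, the weights and the initial potentials are frozen.
Only $\tilde B$ is redrawn on each trial. The law of a single trial
does not depend on $\eps$, and $\eps=1$ corresponds to the fresh input
noise of \cite{Lerchner}. In the mean field theory we also allow
unreliable synapses, by splitting the centered weights as in
(\ref{eq:trials}) with a parameter $\beta$ in place of $\eps$.
Elsewhere $\beta=0$.

We write $\langle\cdots\rangle$ for the trial average, $\E$ for the
average over everything, and a prime for a second trial. The noises
$B_i$ and $B_i'$ have correlation $\alpha=1-\eps^2$. If $n_i$ is the
spike count in a window $W$, the response variability is
\begin{equation}
v_N(\eps,W)=\frac1N\sum_i\E\big[\langle n_i^2\rangle-\langle n_i\rangle^2\big]
=\frac1{2N}\sum_i\E\,(n_i-n_i')^2 .
\end{equation}
The letters $c$ and $C$ denote positive constants that can change from
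line to line. They may depend on the model parameters and the time
interval considered, but not on $N$.

\subsection*{Gaussian Estimates}

We use two standard facts about $\xi(r)=\int_0^r\psi\,\d B$, where
$\psi$ is deterministic and lies between positive constants. First, for
fixed $\lambda\ge0$ and all $0<\gamma\le\sqrt s$,
\begin{equation}
\frac{c\gamma}{\sqrt s}\le
\P\Big(\xi(r)+\frac{\lambda r}{\sqrt s}<\gamma\ \text{ for all }r\le s\Big)
\le\frac{C\gamma}{\sqrt s}.
\label{eq:survive}
\end{equation}
This follows by scaling and a time change, because the maximum of a
Brownian motion with drift over a fixed interval has a continuous
positive density on $[0,\infty)$. Second, on a bounded interval let
$P_0$ be the law of $\xi$ and $P$ that of $\xi-\varphi$, where
$\varphi(0)=0$ and $\varphi$ has a bounded Lipschitz constant. The
Cameron--Martin formula and the Cauchy--Schwarz inequality give, for
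every event $E$,
\begin{equation}
cP_0(E)^2\le P(E)\le CP_0(E)^{1/2}.
\label{eq:CM}
\end{equation}

\begin{lemma}\label{lem:sup}
Let $\nu_1,\nu_2$ be any laws of traces of refractory spike trains. The
Gaussian current $I$ with mean $\mu_a+\sum_bm_{ab}\E_{\nu_b}x$ and
covariance $\sum_bg_{ab}^2\E_{\nu_b}[x\otimes x]$ satisfies
$\P(\sup|I|>M)\le C\e^{-cM^2}$ on any bounded interval. The constants
depend on the length of the interval, but not on its position or on the
$\nu_b$.
\end{lemma}

\begin{proof}
The mean is bounded. Represent the centered current as the integral of
$x$ against a Gaussian white noise on the space of traces, with
intensity $\sum_bg_{ab}^2\nu_b$. On an interval starting at $\theta$,
the function $\e^{(r-\theta)/\tau_s}x(r)$ is $x(\theta)$ plus a bounded
number of functions with at most one jump, of bounded size. These
belong to the first, second and later spikes in the interval. Each
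integrates to a Gaussian process with independent increments and
bounded variance, to which L\'evy's maximal inequality applies.
\end{proof}

\begin{lemma}\label{lem:split}
Split a Gaussian input of fixed law into a frozen part with covariance
$\mathcal A$ and an independent remainder. Let $F$ be a bounded
measurable function of the input and of other independent frozen
variables. Then $\E\langle F\rangle^2$ is nondecreasing in $\mathcal A$
for the order of quadratic forms, and continuous along increasing
sequences.
\end{lemma}

\begin{proof}
If $\mathcal A_n\uparrow\mathcal A$, build the input from independent
pieces with covariances $\mathcal A_1,\mathcal A_2-\mathcal A_1,\dots$
and a remainder. The conditional expectation of $F$ given the other
frozen variables and the first $n$ pieces is the trial average for
$\mathcal A_n$. These averages form a bounded martingale whose limit is
the trial average for $\mathcal A$.
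\end{proof}

In particular, $v_N$ is nondecreasing in $\eps$.

\subsection*{Mean Field Theory: Two Trials}

Fix a horizon $\Theta$ beyond the windows of interest. The traces of
spike trains with intervals at least $\tau_r$ form a compact subset
$\mathcal X$ of $L^2[0,\Theta]$, and have uniformly bounded variation.
Given laws $\nu=(\nu_1,\nu_2)$ for pairs $\mathbf x=(x,x')$, define a
Gaussian pair of currents $\mathbf I=(I,I')$ for population $a$ by the
mean and covariance
\[
\bar{\mathbf I}=(\mu_a,\mu_a)+\sum_bm_{ab}\E_{\nu_b}\mathbf x,\qquad
\mathcal K=\sum_bg_{ab}^2\E_{\nu_b}[\mathbf x\otimes\mathbf x],
\]
with the two off-diagonal blocks of $\mathcal K$ multiplied by
$1-\beta^2$. Drive two copies of a neuron from a common initial
potential with these currents and with an independent pair of Brownian
noises of correlation $\alpha$. Call the laws of the outputs
$\Phi(\nu)$. Comparing two copies in this way goes back to Derrida and
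Pomeau \cite{DP}. The next proof adapts the method of Ben Arous and
Guionnet \cite{BAG}.

\begin{lemma}\label{lem:mf}
For fixed $\eps>0$ and $\beta\in[0,1]$, the map $\Phi$ has exactly one
fixed point. The empirical laws $\hat\nu$ of the pairs $(x_i,x_i')$ in
the two populations converge to it in probability. The same holds for
the corresponding map for one trial.
\end{lemma}

\begin{proof}
Since $\eps>0$, a linear change of the two input coordinates makes the
noise a standard planar Brownian motion. We use these coordinates for
$\mathbf y=(y,y')$, $\mathbf I$ and $\mathcal K$, and let the constants
depend on $\eps$.

Suppose that there are two fixed points, and let $\delta(t)$ be the
total variation distance of their restrictions to $[0,t]$, summed over
the populations. Their means at time $r$ differ by at most $C\delta(r)$,
and their kernels at $(r,r')$ by at most $C\delta(\max(r,r'))$. The
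inputs are Gaussian, with covariance operators $1+\mathcal K$ between
$1$ and $C$. Their relative entropy on $[0,t]$ is therefore at most $C$
times the sum of the squared $L^2$ distances of the means and of the
kernels. Spikes depend causally on the input, so Pinsker's inequality
gives $\delta(t)^2\le C\int_0^t\delta^2$. Hence $\delta=0$.

For convergence, take as reference measure the law of all the
$(u_i(0),\mathbf y_i)$ when the currents are zero. Apply Girsanov's
formula for fixed weights, and then average over the independent rows
of weights. The network has density
$\prod_i\mathcal L_{\hat\nu}(\mathbf y_i)$, where
$\mathcal L_\nu(\mathbf y)$ is the average of
$\exp(\int\mathbf I\cdot\d\mathbf y-\frac12\|\mathbf I\|^2)$ over the
Gaussian current of the appropriate population. With
$\mathbf z=\mathbf y-\int\bar{\mathbf I}$, this Gaussian integral is
\begin{align*}
2\log\mathcal L_\nu={}&2\int\bar{\mathbf I}\cdot\d\mathbf y
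-\|\bar{\mathbf I}\|^2-\log\det(1+\mathcal K)\\
&+\iint\d\mathbf z\cdot\mathcal K\,\d\mathbf z
-\big\|(1+\mathcal K)^{-1/2}\mathcal K\,\d\mathbf z\big\|^2 .
\end{align*}
The terms containing $\d\mathbf z$ are built from $\nu$-averages of
Stieltjes integrals $\int x\,\d z$ and their products. Such an integral
is jointly continuous on $\mathcal X\times C[0,\Theta]$, by the uniform
bound on the variation of $x$. Also, $\mathcal K$ is continuous in
$\nu$ in trace norm. So $\log\mathcal L_\nu(\mathbf y)$ is jointly
continuous, and it is a polynomial of degree two in $\mathbf y$. The
unit ball of the H\"older norm $\|\cdot\|_{1/3}$ is compact in
$C[0,\Theta]$. Thus for any $\nu^0$ and $\eta>0$ there is a
neighborhood $O$ of $\nu^0$ on which
\[
|\log\mathcal L_\nu(\mathbf y)-\log\mathcal L_{\nu^0}(\mathbf y)|
\le\eta\,(1+\|\mathbf y\|_{1/3}^2).
\]

The operator norm of the weight matrix has a bounded second moment, so
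$\E\sum_i\|\mathbf I_i\|^2\le CN$. It follows that
$\sum_i\|\mathbf y_i\|_{1/3}^2\le MN$ except with probability $C/M$.
The probability that this bound holds and $\hat\nu\in O$ is at most
$\e^{\eta(1+M)N}$ times the probability that $\hat\nu\in O$ for
independent neurons with laws $\Phi(\nu^0)$. If
$\Phi(\nu^0)\ne\nu^0$, Hoeffding's inequality bounds the latter by
$\e^{-cN}$, with one $c$ for all small $O$. Choose $\eta<c/(1+M)$.

Any compact set without fixed points is covered by finitely many such
$O$. Letting $N\to\infty$ and then $M\to\infty$, we see that its
probability tends to zero. The whole space of laws is compact, so a
fixed point exists, and $\hat\nu$ converges to it. The proof for one
trial is identical.
\end{proof}

The limiting input is absolutely continuous with respect to Brownian
motion, so a spike at any prescribed time has probability zero. Counts
in a fixed window are thus bounded and almost surely continuous, and
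their averages converge too.

The one-trial solution is the analogue of that in \cite{Lerchner}. Let
$Q_a=\E[x\otimes x]$ be its unsubtracted correlation function. The
input $\d y/\d t$ to population $a$ has covariance operator
$\sigma_a^2+\sum_bg_{ab}^2Q_b$. For any operators $0\le q_b\le Q_b$,
split this input into a frozen part with covariance
\begin{equation}
(1-\eps^2)\sigma_a^2+(1-\beta^2)\sum_bg_{ab}^2q_b
\label{eq:frozen}
\end{equation}
and an independent remainder. Let $\langle\cdots\rangle$ be the average
over the remainder, and $\E_a$ the full average for a neuron of
population $a$. The self-consistency condition for the split is
\begin{equation}
q=\Gamma_{\eps,\beta}(q),\qquad
\Gamma_{\eps,\beta}(q)_a=\E_a\big[\langle x\rangle\otimes\langle x\rangle\big].
\label{eq:sc}
\end{equation}
To a solution we attach the count variance
$\sum_af_a\E_a[\langle n^2\rangle-\langle n\rangle^2]$. These
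definitions also make sense for $\eps=\beta=0$. In that case $q=Q$ is a
solution, with variance zero.

\subsection*{Finite Networks: First Spikes}

Lemma~\ref{lem:mf} does not cover noise that vanishes with $N$. The
usual cavity argument \cite{MPV} is also unavailable, since deleting
one neuron is itself a perturbation of the kind that we claim is
amplified. But until a neuron first fires, deleting it changes nothing
at all. We base the analysis on this exact statement.

Fix $0<t_1<t$. The data $\omega_i$ of neuron $i$ are its incoming
weights, its initial potential and its noises $B_i,B_i'$. The
$\omega_i$ are independent. Let $\pi$ be their law in population 1. We
allow one extra afferent, with a prescribed refractory spike train on
each trial, whose outgoing weights are distributed like those of
population 1.

For the moment, fix all the spike trains of both trials. Feed them to a
test neuron with data $\omega$ drawn from $\pi$, and let $u$ be its
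potential without reset. The scaled distance to threshold,
$U(r)=\e^r(1-u(r))$, is
\begin{equation}
U(r)=1-u(0)+\varphi(r)-\xi(r),
\label{eq:U}
\end{equation}
where $\varphi(r)=\int_0^r\e^{r'}(1-I)\,\d r'$ and
$\xi(r)=\sigma_1\int_0^r\e^{r'}\d B$. Let $T$ and $T'$ be the first
zeros of $U$ and $U'$, and let $S=\min(T,T')$. By (\ref{eq:CM}), these
times have no atoms in $[0,t]$. We mark with a star the trial on which
the first spike comes later.

We measure the discrepancy between the trials by
\begin{equation}
R(r)^2=\eps^2+\frac1N\sum_j\big(V_j(r)-V_j'(r)\big)^2,\quad
V_j(r)=\int_0^r\e^{-(r-r')}x_j(r')\,\d r' .
\end{equation}
The sum is over population 1 and the extra afferent, if present.

\begin{lemma}\label{lem:test}
There are $c,c_1>0$, independent of the spike trains, with the
following properties. If $\eps\le c_1$, then $\pi(S>t)\ge c$. Further,
let $R\ge\rho>0$ on an interval $H\subset[t_1,t]$ of length $h\le1$,
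and let $\eps\le c_1h^2$ and $\rho^2\le s\le1$. Put
$\gamma=c_1h^3\rho$, and let $A$ be the set of data for which $S\in H$,
$U^*(S)\ge\gamma$, and
\begin{equation}
\xi^*(S+r)-\xi^*(S)+r/\sqrt s<\gamma\quad\text{for all }0\le r\le s.
\label{eq:A}
\end{equation}
Then $\pi(A)\ge ch^5\rho/\sqrt s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sup}, there is a fixed $M$ such that the event $E$
that $|I|,|I'|\le M$ on $[0,t]$ has probability at least $1/2$. (An
extra afferent only adds a bounded function times one Gaussian weight.)
This event depends only on the weights.

Let $S^0$ be the value of $S$ when $\xi'$ is replaced by $\xi$. It is
the first zero of $1-u(0)+\min(\varphi,\varphi')-\xi$. Without the term
$\min(\varphi,\varphi')$, the first zero has a density on $[t_1,t]$
between $c(1-u(0))$ and $C$, by the formula for Brownian passage times.
So (\ref{eq:CM}) gives $\pi(S^0\in H,E)\ge ch^2$, and also
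$\pi(S^0>t)\ge c$.

The events $S\le r$ and $S^0\le r$ each say that $1-u(0)$ is at most a
certain running maximum. The two maxima are independent of $u(0)$ and
differ by at most $\sup|\xi-\xi'|$, which has mean at most $C\eps$.
Since $u(0)$ has a bounded density, the two events differ on a set of
probability at most $C\eps$. For small $c_1$ we obtain
$\pi(S>t)\ge c$ and
\begin{equation}
\pi(S\in H,E)\ge ch^2 .
\label{eq:hit}
\end{equation}

Next we exclude small values of $U^*(S)$. Write
$B'=\alpha B+\sqrt{1-\alpha^2}\,B^\perp$, with $B^\perp$ independent of
$B$. The process $G=U'-\alpha U$ does not involve $B$, and
$U'(T)=G(T)$. Given $u(0)$, the variable $G(r)$ is Gaussian. For
$r\in H$ its variance is at least
\[
c\eps^2+\frac cN\sum_j(V_j'-\alpha V_j)^2\ge c\rho^2,
\]
because $1-\alpha^2\ge\eps^2=1-\alpha$ and the $V_j$ are bounded. The
set $\mathcal B=\{r\in H:|G(r)|<\gamma\}$ therefore has expected length
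at most $Ch\gamma/\rho$. Condition on the weights, $u(0)$ and
$B^\perp$, and use the upper bound in (\ref{eq:CM}):
\[
\pi(T\in\mathcal B,E)\le C\,\E|\mathcal B|^{1/2}\le C\sqrt{c_1}\,h^2 .
\]
The same holds with the trials exchanged. For small $c_1$, subtraction
from (\ref{eq:hit}) leaves $\pi(S\in H,\,U^*(S)\ge\gamma)\ge ch^2$. By
the strong Markov property at $S$ and (\ref{eq:survive}), condition
(\ref{eq:A}) then has conditional probability at least
$c\gamma/\sqrt s$.
\end{proof}

Now let the spike trains be those that the network actually produces, so
that $A$ and $\pi(A)$ are random. Neuron $i$ first fires, on one trial
or the other, at $S_i=S(\omega_i)$. We use the same notation in
population 2. Whether $\omega\in A$ depends on the spike trains only
before time $S(\omega)$, since (\ref{eq:A}) involves no later data
except the neuron's own noise. Call a set $A\subset\{S\le t\}$ with
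this property {\em causal}.

\begin{lemma}\label{lem:count}
Let $\eps\le c_1$. There are $c_2>0$ and an event $\Omega_N$ of
probability at least $1-C/N$ such that, for every causal $A$ and every
$\phi>0$, the number $n_A$ of neurons of population 1 with
$\omega_i\in A$ satisfies
\[
\P\big(\Omega_N,\ \pi(A)\ge\phi,\ n_A<c_2N\phi\big)\le\frac{C}{N\phi}.
\]
\end{lemma}

\begin{proof}
Let the filtration $\mathcal H_r$ record which neurons of either
population have $S_j\le r$, together with their entire data. It
determines both trials' spike trains up to time $r$, since the other
neurons have had no effect. So $F(r)=\pi(S>r)$ is adapted. It is
continuous, and at least $c$ on $[0,t]$. For $i$ in population 1 and
$r\le t$, put
\begin{align*}
Y_i(r)&=\mathbf 1\{S_i>r\}/F(r),\\
Z_i(r)&=\mathbf 1\{\omega_i\in A,\ S_i\le r\}
-\int_A\frac{\mathbf 1\{S(\omega)\le\min(r,S_i)\}}{F(S(\omega))}\,\pi(\d\omega).
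\end{align*}
These expressions use the spike trains only before $S_i$. They are
therefore unchanged if $S$, $F$ and $A$ are computed from the network
with $i$ deleted. Given the other neurons' data, $S$, $F$ and $A$ are
then deterministic. So $Y_i$ and $Z_i$ are the elementary survival and
compensated jump martingales of one random time with a mark
\cite{Bremaud}, in the filtration that knows the other data from the
start and learns $\omega_i$ at $S_i$. That filtration contains
$\mathcal H_r$, and both processes are $\mathcal H_r$-adapted. Hence
they are $\mathcal H_r$-martingales.

If $S_i=S_j\le t$ with $i\ne j$, both times equal first spike times of
test neurons in the network with $i$ and $j$ deleted. Given that
network, these are independent and have no atoms. Thus different
neurons almost surely have no common jumps. The $Y_i$ are then
orthogonal, since they have finite variation. They are bounded and have
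mean 1. By Chebyshev's inequality, the number
$F(t)\sum_iY_i(t)$ of neurons of population 1 still silent at $t$ is at
least $2c_2N$, except with probability $C/N$. This is the event
$\Omega_N$.

The sum $\sum_iZ_i$ is a counting process with unit jumps and final
value $n_A$, minus its continuous compensator $\Lambda$. Each neuron
silent at $t$ contributes at least $\pi(A)$ to $\Lambda(t)$. On
$\Omega_N\cap\{\pi(A)\ge\phi\}$, therefore, $\Lambda$ reaches
$\lambda=2c_2N\phi$ by time $t$. Stopped when $\Lambda=\lambda$, the
martingale has second moment at most $\lambda$. The probability that
this level is reached with a count below $\lambda/2$ is at most
$4/\lambda$.
\end{proof}

\section{Results}

Fix a window $W=(t',t]$ with $0\le t'<t$. Let $ND_N$ be the number of
neurons of population 1 that fire in $W$ on one of two trials and do
not fire at all in $[0,t]$ on the other. Clearly $v_N\ge\E D_N/2$.

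\begin{theorem}\label{th:main}
Consider the network (\ref{eq:model}) with $g_{11}>0$ and $\beta=0$.
\begin{enumerate}
\item[(a)] There is $p=p(t,\tau_r)$ such that the following holds if
$\eps_N\le N^{-3/2}(\log N)^{-p}$. With probability tending to 1, every
spike fired by time $t$ on either trial occurs on the other trial, in
the same neuron, within a time $1/N$. Moreover, $v_N(\eps_N,W)\to0$.
\item[(b)] For every $\eta>0$ there is $c>0$ such that
\begin{equation}
\liminf_{N\to\infty}\P(D_N\ge c)\ge1-\eta
\label{eq:macro}
\end{equation}
for every sequence $\eps_N\to0$ with
$\eps_N\ge N^{-3/2}(\log N)^{22}$. For large $N$, $v_N(\eps,W)$ is
bounded below by a positive constant throughout
$N^{-3/2}(\log N)^{22}\le\eps\le1$.
\item[(c)] Let $\eps=0$, and let the trials differ only in that an
extra afferent fires once, at a fixed time $t_0\in[0,t)$, on one of
them. Then for every $\eta>0$ there is again $c>0$ for which
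(\ref{eq:macro}) holds.
\end{enumerate}
\end{theorem}

The exponent can be anticipated as follows. By (\ref{eq:survive}), a
voltage discrepancy $\rho$ delays a spike by more than $s$ with
probability about $\rho/\sqrt s$. The spikes delayed this long create a
new squared discrepancy of about $\rho s^{3/2}$. This exceeds $\rho^2$
when $s>\rho^{2/3}$. About $N\rho^{2/3}$ spikes have such delays, and
there is at least one when $\rho>N^{-3/2}$. We now give the proofs.

\subsection*{Above the Threshold}

\begin{proof}[Proof of Theorem~\ref{th:main}(b) and (c)]
A spike at time 0 contributes to $V_j$ a function $\kappa$ that is
positive on $(0,\infty)$, with $\kappa(0)=0$ and initial slope
$1/\tau_s$. Choose $t_1\in(t',t)$, with $t_1>t_0$ in case (c), such
that $t-t_1<\tau_r$ and the slope of $\kappa$ is at least $c$ on
$(0,t-t_1]$.

We first describe one step of amplification. Take $H$, $h$, $\rho$, $s$
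and $A$ as in Lemma~\ref{lem:test}, and let $\phi=ch^5\rho/\sqrt s$ be
its lower bound. On the event that $R\ge\rho$ on $H$, we have
$\pi(A)\ge\phi$. Outside the failure event of Lemma~\ref{lem:count},
and on $\Omega_N$, there are then at least $c_2N\phi$ neurons with data
in $A$.

Discard any neuron for which $\e^t|1-I_i(r)|>s^{-1/2}$ on either trial,
at some $r\le t$ before its first spike on that trial. Until that
spike, its current on that trial is the one delivered by the network
with this neuron deleted. By Lemma~\ref{lem:sup}, a neuron is discarded
with probability at most $C\e^{-c/s}$. By Markov's inequality, the
event that $\Omega_N$ holds, $R\ge\rho$ on $H$, and fewer than
$c_2N\phi/2$ neurons of $A$ are retained has probability at most
\begin{equation}
\frac{C}{N\phi}+\frac{C\e^{-c/s}}{\phi}.
\label{eq:fail}
\end{equation}

A retained neuron first fires at $S_i\in H$ on one trial. By
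(\ref{eq:U}) and (\ref{eq:A}), it is silent on the other through time
$\min(S_i+s,t)$. It fires at most once per trial in $[0,t]$, since
$t-t_1<\tau_r$. For $S_i+s\le r\le t$ it therefore has
\[
|V_i(r)-V_i'(r)|\ge\kappa(r-S_i)-\kappa(r-S_i-s)\ge cs .
\]
So a successful step gives
\begin{equation}
R(r)^2\ge c\phi s^2\qquad\text{for }\sup H+s\le r\le t.
\label{eq:gain}
\end{equation}

We chain such steps, with an index $k$ that decreases from $k_0$ to a
large constant $k_*$. Put
\[
\rho_k=\e^{-k},\qquad h_k=k^{-2},\qquad s_k=k^8\e^{-2k/3},
\qquad\text{so that}\quad\phi_k=ck^{-14}\e^{-2k/3}.
\]
Let $H_k=[\theta_k-h_k,\theta_k]$, where $\theta_{k_*}=t$ and
$\theta_{k+1}=\theta_k-2h_k$. If $k_*$ is large, all these intervals
lie in $[t_1,t]$, and $\rho_k^2\le s_k\le h_k$ for $k\ge k_*$. In
particular, $H_{k-1}$ starts at least $s_k$ after $H_k$ ends. The right
side of (\ref{eq:gain}) is $ck^2\e^{-2k}$, which exceeds
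$\rho_{k-1}^2$ if $k_*$ is large. Thus success at step $k>k_*$ turns
the bound $R\ge\rho_k$ on $H_k$ into $R\ge\rho_{k-1}$ on $H_{k-1}$.

At the last step, $k=k_*$, we use $s=h_{k_*}$ instead, which gives
$\phi_*=ck_*^{-9}\e^{-k_*}$. Now $S_i+s\ge t$, so every retained neuron
is counted in $D_N$. Hence $D_N\ge c_2\phi_*/2$.

It remains to start the chain and add up the failure probabilities. In
case (b), take $k_0=\lceil\log(1/\eps_N)\rceil$. Then
$R\ge\eps_N\ge\rho_{k_0}$ at all times. For large $N$ we have
$k_0>k_*$ and $\eps_N\le c_1h_k^2$ for all $k\le k_0$. In case (c), the
extra afferent gives $R(r)\ge\kappa(r-t_0)/\sqrt N\ge1/N$ on $[t_1,t]$
for large $N$, and we take $k_0=\lceil\log N\rceil$.

The first terms in (\ref{eq:fail}) sum to at most
\[
\frac{Ck_0^{14}\e^{2k_0/3}}{N}+\frac{C}{N\phi_*}.
\]
This is $O((\log N)^{14-44/3})$ in case (b) and
$O(N^{-1/3}(\log N)^{14})$ in case (c), and tends to zero in both. The
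second terms sum to at most
\[
\frac{C\e^{-ck_*^2}}{\phi_*}+\sum_{k>k_*}\frac{C\e^{-c/s_k}}{\phi_k},
\]
which is less than $\eta$ if $k_*$ is large. The choice of $k_*$ does
not depend on $N$ or $\eps_N$, and $\P(\Omega_N)\to1$. This proves
(\ref{eq:macro}). The last assertion of (b) follows because $v_N$ is
nondecreasing in $\eps$.
\end{proof}

\subsection*{Below the Threshold}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Put $L=\log N$, $n_*=\lceil(t+1)/\tau_r\rceil+1$ and $p=6n_*+6$. Let
$\gamma=N^{-3/2}L^{2-p}$, so that $\eps_N\le\gamma/L^2$. By Gaussian
tail bounds and a union bound, the following hold for all neurons on
$[0,t+2+\tau_r]$, with probability tending to 1:
\begin{enumerate}
\item $|J_{ij}|\le L/\sqrt N$ and $\sum_j|J_{ij}|\le C\sqrt N$, and
hence $|I_i|\le C\sqrt N$.
\item $|B_i-B_i'|\le L\eps_N$, and $B_i$ oscillates by at most
$L(w+N^{-2})$ on every interval of length $w^2$, for every $w$.
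\end{enumerate}
We condition on weights that satisfy the first statement. When the
second also holds, $y_i$ oscillates by at most $CL(w+\gamma)$ on
intervals of length $w^2\le1/N$.

We next define, from the first trial alone, how far each spike can move.
Fix a neuron. Let $u_\ell$ be its potential during its $\ell$th period
of integration, continued through the threshold without reset. Starting
from $w_0=0$, put $\gamma_\ell=L^2(\gamma+w_{\ell-1})$, and let
$t_\ell^\pm$ be the first time at which $u_\ell\ge1\pm\gamma_\ell$. Put
\[
w_\ell=\min\big\{(t_\ell^+-t_\ell^-)^{1/2},\,N^{-1/2}\big\}
\]
if $t_\ell^-\le t+1$, and $w_\ell=0$ otherwise. Only $\ell\le n_*$
contribute. For $1/N<\tau_r$, the value of $\gamma_\ell$ is known when
the $\ell$th period starts, so the $t_\ell^\pm$ are stopping times.

Between $t_\ell^-$ and $t_\ell^+$ the drift of $u_\ell$ is at least
$-C\sqrt N$. By (\ref{eq:survive}), given the past at $t_\ell^-$, the
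probability that $w_\ell>z$ is at most $C\gamma_\ell/z$ for
$z\le N^{-1/2}$. Integration over $z$ gives
\[
\E w_\ell\le CL\,\E\gamma_\ell=CL^3(\gamma+\E w_{\ell-1}),
\]
and so $\E w_\ell\le CL^{3n_*}\gamma$. By Markov's inequality, the sum
of the $w_\ell$ over all spikes and neurons is at most
$N\gamma L^{3n_*+1}$, with probability tending to 1. Then
\begin{equation}
\sum_{i,\ell}w_{i,\ell}^2\le N^2\gamma^2L^{6n_*+2}
=\sqrt N\gamma L^{-2}<1/N .
\label{eq:total}
\end{equation}
In particular, the cutoff $N^{-1/2}$ is never reached.

On these events, any input within $\gamma$ of $y_i$ in the uniform norm
produces its $\ell$th spike in $[t_\ell^-,t_\ell^+]$ whenever
$t_\ell^-\le t+1$, and produces no other spike before $t+1$. Indeed, by
induction the two $\ell$th periods start within $w_{\ell-1}^2$ of each
other. Between the two starting times, the potential that started first
moves by at most $CL(w_{\ell-1}+\gamma)=o(1)$. After that, linearity
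keeps the two potentials, continued without reset, within
$CL(w_{\ell-1}+\gamma)<\gamma_\ell$ of each other. This gives the claim
for $\ell$.

Finally, suppose that some $|y_i'-y_i|$ first reaches $\gamma$ at a
time $\zeta\le t+1$. Apply the claim to the inputs
$y_j(r)+(y_j'-y_j)(\min(r,\zeta))$, which produce the spikes of the
second trial up to $\zeta$. The integral of a trace is a Lipschitz
function of each spike time. So (\ref{eq:total}) gives, for every $i$,
\[
|y_i'(\zeta)-y_i(\zeta)|\le CL\eps_N+\frac{CL}{\sqrt N}\sum_{j,\ell}w_{j,\ell}^2
\le\frac{C\gamma}{L}<\gamma,
\]
a contradiction. The claim therefore applies to the second trial up to
time $t+1$, and the spikes are matched within $1/N$.

The counts in $W$ can now differ only for neurons that fire within
$1/N$ of an endpoint of $W$ on the first trial. By the one-trial case
of Lemma~\ref{lem:mf}, their fraction tends to zero in probability.
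Counts are bounded, so $v_N\to0$.
\end{proof}

\subsection*{The Zero-Noise Limit}

Without noise, the self-consistency equation (\ref{eq:sc}) has the
perfectly reliable solution $q=Q$. The network selects a different one.

\begin{theorem}\label{th:limit}
For all $\eps,\beta\in[0,1]$, the iterates
$\Gamma_{\eps,\beta}^{\,n}(0)$ increase to the least solution of
(\ref{eq:sc}). Let $v(\eps,\beta,W)$ be its count variance, and put
$v_*(W)=v(0,0,W)$. For fixed $\eps>0$ the solution is unique, and the
variability $v_N$ of the network converges to $v(\eps,\beta,W)$.
Moreover, for every window $W$,
\begin{equation}
\lim_{(\eps,\beta)\to(0,0)}v(\eps,\beta,W)=v_*(W)>0 .
\end{equation}
If $\beta=0$ and $\eps_N\to0$, then $\limsup_Nv_N(\eps_N,W)\le v_*(W)$.
\end{theorem}

\begin{proof}
By Jensen's inequality, $0\le\Gamma_{\eps,\beta}(q)\le Q$. Apply
Lemma~\ref{lem:split} to linear functionals of $x$. It shows that
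$\Gamma_{\eps,\beta}(q)$ is nondecreasing in the frozen covariance
(\ref{eq:frozen}) and continuous along increasing sequences. So the
iterates from 0 increase to a solution $q_{\eps,\beta}$, and stay below
every other solution. They also increase when $\eps$ or $\beta$
decreases.

Given any solution $q$, drive two copies with the same frozen part and
independent remainders. Then $\E_a[x\otimes x']=q_a$, so their joint
law is a fixed point of $\Phi$. For $\eps>0$, Lemma~\ref{lem:mf} now
gives both uniqueness and the convergence of $v_N$.

As $\eps\downarrow0$, the solutions $q_{\eps,\eps}$ increase to a limit
that is at most $q_{0,0}$. By Lemma~\ref{lem:split} the limit solves
the noise-free equation, so it equals $q_{0,0}$. The same lemma,
applied to the count, gives $v(\eps,\eps,W)\downarrow v_*(W)$. In
general, $v(\eps,\beta,W)$ lies between $v_*(W)$ and its value when
both parameters equal $\max(\eps,\beta)$. This proves the existence of
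the limit.

If $\beta=0$ and $\eps_N\to0$, monotonicity gives
$\limsup_Nv_N(\eps_N,W)\le v(\eps,0,W)$ for every $\eps>0$, which
proves the last assertion. Taking $\eps_N=1/N$ and using
Theorem~\ref{th:main}(b), we get $v_*(W)>0$.
\end{proof}

Thus $v_*$ does not depend on the proportions in which input noise and
synaptic noise are removed.

\subsection*{Long Times}

The proof of Theorem~\ref{th:main} uses neurons that have never fired,
and its constants deteriorate as $t$ grows. The limiting variability
itself is not a transient.

\begin{theorem}\label{th:long}
For every $\Delta>0$, the variances $v_*((k\Delta,(k+1)\Delta])$,
$k=0,1,2,\dots$, are bounded below by a positive constant. So are their
ratios to the mean counts in these windows.
\end{theorem}

\begin{proof}
The iteration defining $q_{0,0}$ is causal, so its solutions for
different horizons agree. Consider the two copies of a neuron of
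population 1 in this solution. They share $u(0)$ and $B$, and receive a
Gaussian pair of currents independent of both. The difference $I-I'$ is
centered, with covariance at least
$g_{11}^2\E[(x-x')\otimes(x-x')]$. Put $\theta_k=k\Delta$,
$h=\Delta/2$, and
\[
G_k(s)=\int_s^{s+h}\e^{r-\theta_k}(I-I')\,\d r,\qquad
\theta_k\le s\le\theta_k+h .
\]
Let $\rho_k$ be the smaller of 1 and the least standard deviation of
$G_k(s)$. We consider $k$ with $\theta_k\ge1+\tau_r$. The constants
below do not depend on $k$.

With probability at least $1/2$, three conditions hold for suitable
constants. First, $|I|,|I'|\le M$ on
$[\theta_k-1-\tau_r,\theta_{k+2}]$, by Lemma~\ref{lem:sup}. Second,
$|G_k(s)|\ge c\rho_k$ for at least half of the values of $s$, by the
Gaussian density bound and Markov's inequality. Third, both potentials
are at least $-C$ at time $\theta=\theta_k-1-\tau_r$. The last
condition is likely because
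\[
u(\theta)\ge-\sup_{s\le\theta}\Big|\int_s^\theta\e^{-(\theta-r)}\d y(r)\Big|,
\]
and this supremum has bounded mean, by $\E|I|\le C$ and Doob's
inequality in reversed time.

Independently, with probability at least $c$, the increment of
$\sigma_1B$ on $[\theta,\theta_k]$ stays within $1/8$ of a line of
slope $-M$. A potential evolving from time $s$ in this interval is then
at most $\e^{-(r-s)}u(s)+1/4$ at time $r$. So any spike occurs in the
first unit of time. At $\theta_k$, both copies are out of their
refractory periods, with potentials in $[-C,3/4]$. Call the
intersection of these events $E_k$. It has probability at least $c$,
and it does not involve the noise after $\theta_k$.

Condition on the currents and the past, on $E_k$. Use (\ref{eq:U}) with
the origin of time moved to $\theta_k$. The difference $U'-U$ is now a
fixed function, whose increment from $s$ to $s+h$ is $G_k(s)$. Hence
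$|U'-U|\ge c\rho_k$ on a subset of $[\theta_k,\theta_{k+1}]$ of length
at least $h/2$. Without drift, the first passage density is bounded
below from time $\theta_k+h/4$ to $\theta_{k+1}$. By (\ref{eq:CM}), the
earlier of the two next spikes falls in this subset with probability at
least $c$. By (\ref{eq:survive}), the other copy then stays silent
through $\theta_{k+2}$ with probability at least $c\rho_k$. In
particular,
\begin{equation}
v_*((\theta_k,\theta_{k+1}])\ge c\rho_k .
\label{eq:vrho}
\end{equation}

Put $d=\e^{-2\Delta/\tau_s}$. If $|x-x'|\le d/(2\tau_s)$ at $\theta_k$,
the event just described gives $x-x'$ a fixed sign and modulus at least
$d/(2\tau_s)$ on $[\theta_{k+1},\theta_{k+2}]$. Otherwise we use the
event that both copies stay silent through $\theta_{k+2}$. It has
conditional probability at least $c$, and gives a fixed sign and
modulus at least $d^2/(2\tau_s)$. In either case such a difference
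occurs with probability at least $c\rho_k$. The lower bound on the
covariance of $I-I'$ now yields
\begin{equation}
\rho_{k+1}\ge c\sqrt{\rho_k}.
\label{eq:sqrt}
\end{equation}

To start the recursion, let $k_1$ be the first admissible $k$. The
proof that $v_*>0$ applies equally to the indicator of having fired by
$\theta_{k_1}$, because $D_N$ counts disagreements of this indicator in
population 1. So with positive probability exactly one copy has fired
by $\theta_{k_1}$. With positive conditional probability, neither fires
in the next window. Then $x-x'$ is nonzero and of fixed sign there, and
$\rho_{k_1}>0$. By (\ref{eq:sqrt}),
$\rho_k\ge\min(\rho_{k_1},c^2)$ for all $k\ge k_1$, and
(\ref{eq:vrho}) gives the bound. The finitely many earlier windows are
covered by Theorem~\ref{th:limit}. The mean counts are at most
$1+\Delta/\tau_r$.
\end{proof}

\section{Discussion}

In the model studied here, the intrinsic variability sought by Lerchner
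{\em et al} has a definite value, $v_*$. It is positive for every
$g_{11}>0$ and at every amplitude $\sigma_a>0$ of the frozen stimulus.
It is obtained by iterating a single-neuron problem from $q=0$. The
same iteration at $\eps=1$ separates the frozen from the trial-dependent
part of the correlations for time-dependent input, a step for which
\cite{Lerchner} used an approximate factorization.

The effect is stronger than ordinary chaos. In a rate network with a
Lipschitz transfer function and weights of bounded operator norm,
Gronwall's inequality bounds the mean square difference per neuron by
$C\e^{Ct}\eps^2$. This vanishes with $\eps$ in any fixed window,
uniformly in $N$, whatever the Lyapunov exponent. Here the limits
$N\to\infty$ and $\eps\to0$ fail to commute in every window. The
situation resembles noise sensitivity of Boolean functions \cite{BKS}
and spontaneous stochasticity in turbulent transport \cite{BGK}.

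The threshold can be compared with the flux tube radius of
\cite{MW,PTW}, which is proportional to $1/\sqrt{KN}$ in the Euclidean
norm for $K$ inputs per neuron. Extrapolated to $K\propto N$, this is
also $N^{-3/2}$ per neuron. The mechanisms differ. There, two spikes
exchange their order across an instantaneous synapse. Here, a neuron
narrowly misses the threshold and the frozen noise carries it away.

Some questions remain open. For $\eps_N\to0$ above the threshold, we
have shown that the variance lies asymptotically between a positive
constant and $v_*$. We expect it to converge to $v_*$ throughout this
range, but have not proved this. The lower bound that is uniform in
time concerns only the iterated limit. Our mean couplings may be
arbitrarily large but do not grow with $N$, and Gaussian weights do not
obey Dale's law. Finally, the proof fits a growing number of synaptic
steps into a fixed interval, so it uses the absence of delays. With a
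positive minimal delay, we would expect the time needed for
amplification to grow slowly with $N$.

\end{document}
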